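# Sharp Sample-Size Conditions for Locally Convergent Random Search with Bounded Steps

Claude

*Autonomous unpublished manuscript*

Hong and Nelson [2007] proved that a broad class of random-search algorithms converges almost surely to the local minimizers of a discrete simulation optimization problem, provided that only finitely many solutions are ever estimated. On an unbounded $d$-dimensional lattice with bounded variances, their criterion for this proviso asks for $k^\alpha$ observations per solution on iteration $k$, with $\alpha>d+1$. This article determines the growth that is actually needed. Suppose that the objective has a finite level set above its starting value, the search takes bounded steps, and the observations at each solution are i.i.d. with uniformly bounded variance. Then any divergent sample sizes suffice under independent sampling, $\alpha\ge d/2$ suffices under common random numbers, and $\alpha>d-1$ suffices under arbitrary dependence between solutions. For $d\ge2$, neither of the last two conditions can be relaxed for the class as a whole. We find the corresponding exact thresholds for every moment order $p>1$. We also give a restart rule under which a bounded-step search needs only the level-set assumption and a strong law at each solution.

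**Additional Key Words and Phrases:** Random search, discrete stochastic optimization, common random numbers, percolation

## 1. INTRODUCTION

In discrete optimization via simulation (DOvS), one minimizes the mean output of a stochastic simulation over integer decisions such as stock levels or numbers of servers. Often these decisions have no natural upper bound. A search that follows the best sample mean may then be drawn outward forever by solutions that only appear to be good.

The framework of Hong and Nelson [2007] is the basic convergence theory for locally convergent random-search (LCRS) algorithms. It covers COMPASS [Hong and Nelson 2006] and underlies the adaptive hyperbox algorithm [Xu et al. 2013]. Its main result, their Theorem 3.4, gives convergence with probability 1 (w.p.1) to the set of local minimizers. One hypothesis of that theorem is that the algorithm estimates finitely many solutions in the long run. On an infinite feasible region, this hypothesis assumes away the outward drift just described. Their Lemma 5.1 verifies it by a union bound over all reachable solutions and all iterations, which requires rapidly growing sample sizes.

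Related work takes other routes. Andradóttir [2006] studies global convergence on countable regions. Wang et al. [2013] and Cooper et al. [2020] treat unbounded lattices with retrospective algorithms, under assumptions that keep distant solutions out of the sample-path level sets. Zhou and Jiang [2026] analyze blind random search with independent subgaussian noise and linearly growing sample sizes. For the LCRS framework itself, we know of no improvement on Lemma 5.1 and no lower bound on the required growth.

In this article we remove the finiteness hypothesis and identify its exact cost for searches with bounded steps. We keep the level-set assumption of Hong and Nelson. Suppose that the observations at each solution are i.i.d., with centered $p$th moments bounded uniformly over solutions, where $p>1$. Suppose also that every solution compared on iteration $k$ has at least $ck^\alpha$ observations. Table I lists the exponents that guarantee local convergence.

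**Table I. Exponents That Guarantee Local Convergence**

| Dependence between solutions | Moment order $p>1$ | $p=2$ |
|---|---|---|
| Criterion of Hong and Nelson [2007] | $\alpha>\frac{d+1}{p-1}$ | $\alpha>d+1$ |
| Arbitrary | $\alpha>\frac{d-1}{p-1}$ | $\alpha>d-1$ |
| Common random numbers | $\alpha\ge\frac{d}{2(p-1)}$ and $\alpha>\frac{d-1}{p}$ | $\alpha\ge d/2$ |
| Independent sampling | any divergent sample sizes | any divergent sample sizes |

For $d\ge2$, the conditions in the two middle rows are necessary as well as sufficient, including their boundary cases. Necessity refers to the framework as a whole: when a condition fails, a simple conforming algorithm diverges with positive probability on a problem with a unique local minimizer. In particular, common random numbers (CRN) can destroy a guarantee that holds under independent sampling. Our sufficient conditions also allow the noise to grow in proportion to a solution's gap from the starting value.

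Several of our tools are borrowed. Controlling a running average over all later sample sizes goes back at least to Devroye [1976] and is central to Li et al. [2023]. Our truncation estimate follows Fuk and Nagaev [1971]. The CRN proof applies the cut-point idea of one-dimensional long-range percolation [Schulman 1983] to a graph whose vertices are the replications. The counterexamples use hidden paths in the spirit of Aldous [1983], the urn path of Levin and Peres [2010], and a variant of the grid minors of Wood [2011]. The restart rule resembles the expanding truncations of Chen and Zhu [1986].

Section 2 describes the framework, and Section 3 proves local convergence. Section 4 shows that the growth rates are sharp. Section 5 revises the algorithm so that neither a growth rate nor a uniform noise bound is needed.

## 2. A FRAMEWORK FOR LCRS ALGORITHMS

We study the problem
$$\min_{x\in\Theta} g(x),\qquad \Theta\subset\mathbb Z^d,$$
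where $g(x)$ is estimated from a stream of observations $G_1(x),G_2(x),\ldots$. Let $\mathcal{LN}(x)=\{y\in\Theta:\|y-x\|\le1\}$, where the norm is Euclidean. The set of local minimizers is
$$\mathcal M=\{x\in\Theta: g(x)\le g(y)\text{ for all }y\in\mathcal{LN}(x)\}.$$

Under *independent sampling*, the streams of different solutions are mutually independent. Under *CRN*, $G_i(x)=G(x,\psi_i)$, where the replications $\psi_1,\psi_2,\ldots$ are i.i.d. and shared by all solutions. Otherwise we allow any dependence between streams.

The following is the algorithm of Hong and Nelson [2007].

**The Generic Algorithm**

*Step 0.* Given $x_0\in\Theta$, put $k=0$, $\hat x_0=x_0$, $\mathcal S(0)=\{x_0\}$ and $\mathcal E(0)=\emptyset$.

*Step 1.* Increase $k$ by one. Sample a finite set $\mathcal S_k\subset\Theta$ and put $\mathcal S(k)=\mathcal S(k-1)\cup\mathcal S_k$.

*Step 2.* Choose an estimation set $\mathcal E_k$, simulate its members further, and put $\mathcal E(k)=\mathcal E(k-1)\cup\mathcal E_k$. Write $N_k(x)$ for the number of observations taken so far at $x$, and $\bar G_k(x)$ for their average.

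*Step 3.* Let $\hat x_k$ be any minimizer of $\bar G_k$ over $\mathcal E_k$, and return to Step 1.

Every decision is a function of the observations already taken and of a random element $U$ that is independent of all streams. Let $\mathcal F_k$ be the history through iteration $k$. We call $\hat x_k$ the *incumbent* and write $\mathcal I(k)=\{\hat x_0,\ldots,\hat x_k\}$. The argument $\infty$ denotes a union over all $k$.

*Condition 1.* There is $\epsilon>0$ such that, for all $k$, $\Pr\{y\in\mathcal S_k\mid\mathcal F_{k-1}\}\ge\epsilon$ whenever $y\in\mathcal{LN}(\hat x_{k-1})\setminus\mathcal E(k-1)$.

*Condition 2.* The estimation scheme has two properties:

1. $\{x_0\}\cup\mathcal S_k\cup[\mathcal{LN}(\hat x_{k-1})\cap\mathcal E(k-1)]\subset\mathcal E_k\subset\mathcal S(k)$.
2. $\min_{x\in\mathcal E_k}N_k(x)$ is at least 1 and tends to infinity w.p.1.

These are the conditions of Hong and Nelson without two of their requirements: that $|\mathcal E(\infty)|<\infty$ w.p.1, and that sampling be confined to deterministic finite sets. In their place we use one of the following conditions, each of which a designer can enforce.

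*Condition 3 (bounded steps).* For a constant $\Delta\ge1$ and all $k$, every member of $\mathcal S(k)$ is within distance $\Delta$ of $\mathcal I(k-1)$.

*Condition 4 (bounded branching).* For a constant $D$ and all $k$, $|\mathcal S(k)|\le D\,|\mathcal I(k-1)|$.

*Condition 5 (layers).* There are deterministic finite sets $\mathcal B_0\subset\mathcal B_1\subset\cdots$ that cover $\Theta$, with $x_0\in\mathcal B_0$, such that $\mathcal I(k-1)\subset\mathcal B_{n-1}$ implies $\mathcal S(k)\subset\mathcal B_n$ for all $k,n\ge1$.

Condition 3 implies Condition 4. It also implies Condition 5 with the cubes
$$\mathcal B_n=\{x\in\Theta:\|x-x_0\|_\infty\le n\Delta\},\qquad |\mathcal B_n\setminus\mathcal B_{n-1}|=O(n^{d-1}).\tag{1}$$
Hong and Nelson [2007, Section 2] propose two sampling schemes for infinite regions. Their fixed-radius scheme satisfies Condition 3. Their expanding hyperbox satisfies Condition 5 with cubes of the form (1). Condition 4 permits jumps of any length.

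We say that the algorithm has *floor* $r_k$ if $r_1\le r_2\le\cdots$ are deterministic positive integers and $N_k(x)\ge r_k$ for all $x\in\mathcal E_k$.

## 3. LOCAL CONVERGENCE OF THE GENERIC ALGORITHM

Our first two assumptions are those of Hong and Nelson's Theorem 3.4.

*Assumption 1.* For some $\delta_0>0$, the set $\mathcal L=\{x\in\Theta:g(x)\le g(x_0)+\delta_0\}$ is finite.

*Assumption 2.* For each $x\in\Theta$, $n^{-1}\sum_{i\le n}G_i(x)\to g(x)$ w.p.1.

For $x\in\Theta\setminus\mathcal L$, define the relative errors
$$\xi_i(x)=\frac{g(x)-G_i(x)}{g(x)-g(x_0)}.$$
Call such an $x$ *$r$-misleading* if $\sum_{i\le n}\xi_i(x)>n/2$ for some $n\ge r$. Let
$$\Lambda(r)=\sup_{x\in\Theta\setminus\mathcal L}\Pr\{x\text{ is }r\text{-misleading}\}.$$

Some results use a moment bound.

*Assumption 3.* At each $x$, the observations are i.i.d. with mean $g(x)$. For some $p>1$, $\sup_{x\in\Theta\setminus\mathcal L}\mathrm E|\xi_1(x)|^p<\infty$.

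Uniformly bounded centered $p$th moments imply this bound, because the denominator of $\xi_i(x)$ exceeds $\delta_0$.

In Lemmas 3.1–3.6, Assumptions 1 and 2 and Conditions 1 and 2 are in force. The letter $C$ denotes a finite constant that may change from line to line and does not depend on solutions, iterations or sample sizes.

We begin by reducing convergence to a count of incumbents. The monotonicity argument is that of Hong and Nelson.

**LEMMA 3.1.** *W.p.1 on the event $\{|\mathcal I(\infty)|<\infty\}$, we have $\hat x_k\in\mathcal M$ for all large $k$.*

PROOF. Fix $x$ and $y\in\mathcal{LN}(x)$. On the event that $\hat x_k=x$ infinitely often (i.o.) and $y\notin\mathcal E(\infty)$, Condition 1 gives $\sum_k\Pr\{y\in\mathcal S_k\mid\mathcal F_{k-1}\}=\infty$. By the conditional Borel–Cantelli lemma [Durrett 2019], w.p.1 on this event $y\in\mathcal S_k\subset\mathcal E_k$ for some $k$. The event is therefore null. Hence, w.p.1, all neighbors of every solution that is the incumbent i.o. are eventually estimated.

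Suppose that $\mathcal I(\infty)$ is finite. Then $\mathcal N=\bigcup_{x\in\mathcal I(\infty)}\mathcal{LN}(x)$ is finite. Choose $\gamma>0$ smaller than every positive difference between values of $g$ on $\mathcal N$. For all large $k$, the first paragraph and Condition 2 give $\mathcal{LN}(\hat x_{k-1})\subset\mathcal E_k$. Also, by Assumption 2, $|\bar G_k-g|<\gamma/2$ on $\mathcal N\cap\mathcal E_k$.

Step 3 now gives $g(\hat x_k)<g(y)+\gamma$ for all $y\in\mathcal{LN}(\hat x_{k-1})$. By the choice of $\gamma$,
$$g(\hat x_k)\le\min_{y\in\mathcal{LN}(\hat x_{k-1})}g(y)\le g(\hat x_{k-1}).$$
The sequence $g(\hat x_k)$ takes finitely many values, so it is eventually constant. From then on both inequalities are equalities, and $\hat x_{k-1}\in\mathcal M$. □

**LEMMA 3.2.** *W.p.1, for all large $k$, either $\hat x_k\in\mathcal L$ or $\hat x_k$ is $N_k(\hat x_k)$-misleading.*

PROOF. Since $x_0\in\mathcal E_k$, eventually $\bar G_k(\hat x_k)\le\bar G_k(x_0)\le g(x_0)+\delta_0/2$. If $\hat x_k\notin\mathcal L$, then $\delta_0<g(\hat x_k)-g(x_0)$. Hence $g(\hat x_k)-\bar G_k(\hat x_k)>[g(\hat x_k)-g(x_0)]/2$. □

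Under independent sampling, misleading solutions are too rare to sustain a search with bounded branching.

**LEMMA 3.3.** *Suppose that sampling is independent, Condition 4 holds, and $\Lambda(r)\to0$ as $r\to\infty$. Then $|\mathcal I(\infty)|<\infty$ w.p.1.*

PROOF. Choose $r$ with $\Lambda(r)<1/D$. List the distinct sampled solutions as $v_1=x_0,v_2,\ldots$ in order of first appearance, using lexicographic order within an iteration. Let $\chi_j=1$ if $v_j$ exists and is $r$-misleading, and let $\chi_j=0$ otherwise.

Fix distinct $y_1,\ldots,y_j$. Only sampled solutions are simulated. So the event $\{v_1=y_1,\ldots,v_j=y_j\}$, and the values of $\chi_1,\ldots,\chi_{j-1}$ on it, are determined by $U$ and the streams at $y_1,\ldots,y_{j-1}$. These are independent of the stream at $y_j$. Therefore
$$\Pr\{\chi_j=1\mid\chi_1,\ldots,\chi_{j-1}\}\le\Lambda(r).$$
The strong law for bounded martingale differences gives $\limsup_n n^{-1}\sum_{j\le n}\chi_j\le\Lambda(r)<1/D$ w.p.1.

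If $\mathcal I(\infty)$ is infinite, then $n_k=|\mathcal S(k)|\to\infty$. By Lemma 3.2 and Condition 2, all but finitely many incumbents are $r$-misleading. Thus
$$\sum_{j\le n_k}\chi_j\ge|\mathcal I(k-1)|-O(1)\ge n_k/D-O(1),$$
which contradicts the preceding bound. □

Under arbitrary dependence, it is enough that infinitely many layers contain no misleading solution.

**LEMMA 3.4.** *Suppose that Condition 5 holds and the algorithm has a floor with*
$$\liminf_{n\to\infty}|\mathcal B_n\setminus\mathcal B_{n-1}|\,\Lambda(r_n)=0.\tag{2}$$
*Then $|\mathcal I(\infty)|<\infty$ w.p.1.*

PROOF. By induction, $\mathcal I(k)\subset\mathcal B_k$. Suppose that $\mathcal I(\infty)$ is infinite, and let $t_n$ be the first $k$ with $\hat x_k\notin\mathcal B_{n-1}$. Then $t_n\ge n$, and Condition 5 gives $\hat x_{t_n}\in\mathcal B_n\setminus\mathcal B_{n-1}$.

For large $n$ we have $\mathcal L\subset\mathcal B_{n-1}$, so $\hat x_{t_n}$ is $r_n$-misleading by Lemma 3.2. Thus, for all large $n$, the $n$th layer contains an $r_n$-misleading solution. By Fatou's lemma and Boole's inequality, the probability of this is at most the left side of (2). □

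For CRN we need to know how a solution becomes misleading. The next lemma shows that one large observation is almost always responsible.

**LEMMA 3.5.** *Under Assumption 3, for every $L>0$ there are $\eta>0$ and $C$ such that, for all $x\in\Theta\setminus\mathcal L$ and $r\ge1$,*
$$\Pr\{x\text{ is }r\text{-misleading, and }\xi_i(x)\le\eta\max(i,r)\text{ for all }i\}\le Cr^{-L}.\tag{3}$$
*Moreover, $\Lambda(r)\le Cr^{1-p}$.*

PROOF. Put $q=\min(p,2)$, $\beta=2(L+1)$ and $\eta=(q-1)/(2\beta)$. Fix $n\ge r$, and let
$$X_i=\xi_i(x)\mathbf 1\{\xi_i(x)\le\eta n\},\qquad t=\frac{\beta\log n}{n}.$$
Then $\mathrm EX_i\le0$ and $e^{t\eta n}=n^{(q-1)/2}$. The inequality $e^u\le1+u+|u|^qe^{\max(u,0)}$, valid for all real $u$, yields
$$\mathrm E\exp\Big(t\sum_{i\le n}X_i\Big)\le\exp\big(Cnt^qn^{(q-1)/2}\big)\le\exp\big(C(\log n)^qn^{-(q-1)/2}\big)\le C.$$
Hence $\Pr\{\sum_{i\le n}X_i>n/2\}\le Cn^{-L-1}$. On the event in (3), $X_i=\xi_i(x)$ for all $i\le n$. Summing over $n\ge r$ proves (3).

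By Markov's inequality,
$$\sum_i\Pr\{\xi_i(x)>\eta\max(i,r)\}\le C\sum_i\max(i,r)^{-p}\le Cr^{1-p}.$$
Adding (3) with $L=p-1$ bounds $\Lambda(r)$. □

Under CRN, one replication can make many solutions misleading at once. We show that an escaping search must pass from one such replication to another forever, and that this is impossible.

**LEMMA 3.6.** *Suppose that CRN are used, that Assumption 3 and Condition 3 hold, and that the algorithm has a floor $r_k\ge ck^\alpha$ with $c>0$ and*
$$\alpha\ge\frac d{2(p-1)},\qquad \alpha>\frac{d-1}p.\tag{4}$$
*Then $|\mathcal I(\infty)|<\infty$ w.p.1.*

PROOF. In this proof $x$ ranges over $\Theta\setminus\mathcal L$. Put $R(x)=\lceil c(\|x-x_0\|/\Delta)^\alpha\rceil$. Since $\|\hat x_k-x_0\|\le k\Delta$, a solution $x$ has at least $R(x)$ observations whenever it is the incumbent. Take $\eta$ from Lemma 3.5 with $L>d/\alpha$, and define
$$H_i=\{x:\xi_i(x)>\eta\max(i,R(x))\}.$$
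The random set $H_i$ depends only on $\psi_i$, so $H_1,H_2,\ldots$ are independent.

We have $\sum_xR(x)^{-L}<\infty$. Lemma 3.2, (3) and the Borel–Cantelli lemma therefore show that
$$\mathcal I(\infty)\setminus\textstyle\bigcup_iH_i\ \text{ is finite w.p.1.}\tag{5}$$

Say that $x$ is *near* $H_i$ if it is within distance $\Delta$ of a point of $H_i$. The values of $R$ at points within distance $\Delta$ of each other differ by a bounded factor. So Markov's inequality gives
$$\Pr\{x\in H_i\}\le\Pr\{x\text{ is near }H_i\}\le C\max(i,R(x))^{-p}.\tag{6}$$
The first inequality in (4) gives $|\{x:R(x)\le t\}|\le Ct^{d/\alpha}\le Ct^{2p-2}$ for $t\ge1$. Summing over dyadic ranges of $R$, we obtain
$$\sum_{R(x)\le t}R(x)^{1-p}\le Ct^{p-1},\qquad\sum_{R(x)>t}R(x)^{1-2p}\le C/t.\tag{7}$$
We now establish three properties, each of which holds w.p.1.

*(i) Each $H_i$ misses infinitely many layers of the cubes (1).* By (6), $H_i$ meets the $n$th layer with probability $O(n^{d-1-\alpha p})$. This tends to zero by (4), and Fatou's lemma applies.

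*(ii) For each $i$, there are finitely many pairs $(x,j)$ such that $j\ne i$, $x\in H_i$ and $x$ is near $H_j$.* By independence and (6), the expected number of such pairs is at most $C\sum_xR(x)^{-p}R(x)^{1-p}$. This is finite by (7).

*(iii) There are infinitely many cuts.* Here an integer $t$ is a *cut* if no point of $H_{\le t}=H_1\cup\cdots\cup H_t$ is near any $H_j$ with $j>t$. Let
$$Z_t=\sum_{x\in H_{\le t}}\max(t,R(x))^{1-p}.$$
By (6), $\Pr\{x\in H_{\le t}\}\le C\min\{R(x)^{1-p},\,tR(x)^{-p}\}$. Hence, by (7),
$$\mathrm EZ_t\le Ct^{1-p}\sum_{R(x)\le t}R(x)^{1-p}+Ct\sum_{R(x)>t}R(x)^{1-2p}\le C_1$$
for a constant $C_1$.

Given $H_1,\ldots,H_t$, the events that some point of $H_{\le t}$ is near $H_j$, for $j>t$, are independent. Their conditional probabilities satisfy $h_j\le C\sum_{x\in H_{\le t}}\max(j,R(x))^{-p}$. Consequently, for a constant $C_2$,
$$\sum_{j>t}h_j\le C_2Z_t,\qquad\sup_{j>t}h_j\le C_2Z_t/t.$$
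The event $\{Z_t\le2C_1\}$ has probability at least $1/2$. On this event every $h_j\le1/2$, provided that $t\ge4C_1C_2$. Since $1-h\ge e^{-2h}$ on $[0,1/2]$, for such $t$ we get
$$\Pr\{t\text{ is a cut}\}=\mathrm E\prod_{j>t}(1-h_j)\ge\tfrac12e^{-4C_1C_2}.$$
So there are infinitely many cuts with positive probability.

By (ii), w.p.1, replacing $H_1,\ldots,H_m$ by empty sets changes the status of only finitely many $t$. Thus, for every $m$, the event of infinitely many cuts agrees up to a null set with an event determined by $H_{m+1},H_{m+2},\ldots$. Kolmogorov's zero–one law proves (iii).

Now suppose that $\mathcal I(\infty)$ is infinite while (5) and (i)–(iii) hold. Join two incumbents if their distance is at most $\Delta$. By Condition 3 this graph is connected, and it is locally finite. It therefore contains an infinite path of distinct points $y_1,y_2,\ldots$. By (5), after dropping an initial segment we may choose indices $i_l$ with $y_l\in H_{i_l}$.

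Suppose that some index $i$ occurs infinitely often. By (ii), $i_l=i\ne i_{l+1}$ holds for only finitely many $l$, so $i_l=i$ for all large $l$. The path tends to infinity in steps of length at most $\Delta$. Hence $H_i$ meets all sufficiently large layers, contrary to (i).

It follows that $i_l\to\infty$. For every $t\ge i_1$ there is then an $l$ with $i_l\le t<i_{l+1}$. The point $y_l\in H_{\le t}$ is near $H_{i_{l+1}}$, so $t$ is not a cut. This contradicts (iii). □

We can now state the main result.

**THEOREM 3.7.** *Let Assumptions 1 and 2 and Conditions 1 and 2 hold. Then $\Pr\{\hat x_k\notin\mathcal M\text{ i.o.}\}=0$ in each of the following cases.*

*(a) $|\mathcal I(\infty)|<\infty$ w.p.1.*

*(b) Sampling is independent, Condition 3 or 4 holds, and $\Lambda(r)\to0$.*

*(c) CRN are used, Assumption 3 and Condition 3 hold, and there is a floor $r_k\ge ck^\alpha$ with $c>0$ and $\alpha$ satisfying (4).*

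*(d) Condition 5 holds and there is a floor satisfying (2). In particular, under Assumption 3 and Condition 3, it suffices that*
$$\limsup_{k\to\infty}\,r_k/k^{(d-1)/(p-1)}=\infty.\tag{8}$$

*In cases (b)–(d), $|\mathcal E(\infty)|<\infty$ w.p.1.*

PROOF. Lemmas 3.3, 3.6 and 3.4 reduce (b), (c) and (d), respectively, to (a). Case (a) follows from Lemma 3.1. By (1) and Lemma 3.5, (8) implies (2). Finally, under any of Conditions 3–5, finiteness of $\mathcal I(\infty)$ implies that of $\mathcal S(\infty)\supset\mathcal E(\infty)$. □

*Remarks.*

(1) Case (a) contains Theorem 3.4 of Hong and Nelson [2007]. In the other cases, their finiteness hypothesis becomes a conclusion.

(2) Their Lemma 5.1 requires $\sum_k|\mathcal B_k|\lambda(r_k,\delta)<\infty$, where $\lambda$ is a uniform tail bound for sample means. Criterion (2) replaces the volume by one layer and the sum by a lower limit. It also applies to their expanding hyperbox, for which (8) again suffices under Assumption 3.

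(3) Case (b) imposes no growth rate and allows dependence within a stream. For i.i.d. streams, $\Lambda(r)\to0$ whenever the variables $\xi_1(x)$ are uniformly integrable [Chung 1951]. Indeed, the reverse-martingale maximal inequality and truncation at any level $b$ give
$$\Lambda(r)\le2b/\sqrt r+4\sup_x\mathrm E\big[|\xi_1(x)|\mathbf 1\{|\xi_1(x)|>b\}\big].$$

## 4. SHARPNESS OF THE GROWTH RATES

All counterexamples use one algorithm on $\Theta=\mathbb Z^d$, which we call *full search*. It takes
$$\mathcal S_k=\{x:\|x-\hat x_{k-1}\|\le6\},\qquad\mathcal E_k=\mathcal S_k\cup\{x_0\},$$
and brings every member of $\mathcal E_k$ to exactly $r_k$ observations. It satisfies Conditions 1–5 whenever $r_k\to\infty$. Until the final remark of this section, $d\ge2$, $p>1$ and $r_k=r(k)=\lceil ck^\alpha\rceil$ with $c,\alpha>0$.

### 4.1 A Class of Problems

Let $V\subset(2\mathbb Z)^d$ and $x_0\notin V$. The points with an odd coordinate are connected by unit steps, and every even point is next to one of them. Hence $\mathbb Z^d\setminus V$ is connected. Let $\ell(x)$ be the length of a shortest unit-step path from $x$ to $x_0$ in this set. Define
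$$G_i(x)=\begin{cases}0,&x=x_0,\\ 2-1/\ell(x),&x\notin V\cup\{x_0\},\\ 3-F_i(x),&x\in V.\end{cases}$$
At each $x\in V$, the variables $F_i(x)\ge0$ are to be i.i.d., with
$$\sup_{x\in V}\mathrm EF_1(x)\le1,\qquad\sup_{x\in V}\mathrm EF_1(x)^p<\infty.\tag{9}$$
Assumptions 1–3 then hold with $\delta_0=1/2$ and $\mathcal L=\{x_0\}$. Every point other than $x_0$ has a strictly better neighbor, so $\mathcal M=\{x_0\}$.

Put $W_k(x)=\sum_{i\le r_k}F_i(x)$. All sample means outside $V$ are nonnegative, so full search obeys the following rule.

> (R) If $W_k>3r_k$ at some point of $V\cap\mathcal S_k$, then $\hat x_k$ maximizes $W_k$ over $V\cap\mathcal S_k$.

We say that the search *escapes* if $\hat x_k\in V$ for all $k\ge1$ and $\|\hat x_k\|\to\infty$. Two distinct points of $V$ are *adjacent* if their distance is at most 6.

### 4.2 Escape through Many Replications

In the first example, rare replications make whole regions look good. The regions are arranged so that independently chosen ones always touch.

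**LEMMA 4.1.** *There are pairwise disjoint finite subsets of $(2\mathbb Z)^d$, called cells, with $M_j=2^{jd}$ cells at each level $j\ge1$, and a constant $C_0=C_0(d)$, such that:*

*(i) any two points of a level-$j$ cell are joined within it by at most $C_04^j$ steps between adjacent points;*

*(ii) every level-$j$ cell has a point adjacent to a point of any given level-$(j+1)$ cell;*

*(iii) the levels of adjacent points differ by at most 3, and every coordinate at level $j$ is at least $4^j$.*

PROOF. Let $s=\lfloor d/2\rfloor$, and let $I_j=[4^j,2\cdot4^j)$ and $K_j=[4^{j-1},4^{j+2})$ be integer intervals. Suppose first that $d$ is odd. Label the level-$j$ cells by $b\in I_j^s$ and $0\le a<2^j$. There are $4^{js}2^j=M_j$ labels.

For odd $j$, the cell is
$$6\Big(\{b\}\times K_j^s\times\big[4^j+a2^{j+1},\,4^j+(a+1)2^{j+1}\big)\Big).$$
For even $j$, it is the union of
$$2e_1+6\Big(K_j^s\times\{b\}\times\{w\in K_j:w\equiv a\ (\mathrm{mod}\ 2^j)\}\Big)$$
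and the connecting line
$$4e_1+6\Big(\{(4^j+a,\ldots,4^j+a)\}\times\{b\}\times K_j\Big),$$
where $e_1$ is the first unit vector. When $d$ is even, omit the label $a$, the last coordinate and the connecting line. There are then $4^{js}=M_j$ labels.

The three kinds of sets have first coordinates congruent to 0, 2 and 4 modulo 6. Within each kind, a point determines $b$, hence $j$, and then $a$. So the cells are disjoint.

Each cell is either a scaled box or a union of scaled boxes that all lie at distance 2 from its connecting line. All side lengths are $O(4^j)$, which gives (i).

For (ii), let $j$ be odd and let $j'=j\pm1\ge2$. We have $I_j\subset K_{j'}$ and $I_{j'}\subset K_j$. When $d$ is odd, the last factor of a level-$j$ cell lies in $K_{j'}$ and contains every residue modulo $2^{j'}$. So the product sets in the first two displays, at levels $j$ and $j'$, have a common point. Its two images are at distance 2.

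Finally, all coordinates at level $j$ lie in $[6\cdot4^{j-1},6\cdot4^{j+2})$, which gives (iii). □

**LEMMA 4.2.** *If $\alpha<d/(2(p-1))$, there is a CRN problem satisfying (9) on which full search escapes with positive probability.*

PROOF. Let $V$ be the union of the cells. Pick $z$ in a level-1 cell and put $x_0=z+e_1$. Let $D_0$ be the number of lattice points in a ball of radius 6 centered at a lattice point, and let $\theta=1/(2D_0)$. Fix an integer $T>C_0\log_2(2D_0)+d$, and set
$$k_1=1,\qquad k_{j+1}=k_j+T4^j.$$
Then $4^{j-1}\le k_j\le T4^j$. Define
$$J_j=\Gamma4^{j\alpha},\qquad\pi_j=\kappa j4^{-j\alpha}.$$
Choose $\Gamma$ so large that $J_j>3r(k_{j+1})$ and $J_{j+1}\ge J_j+1$ for all $j$. Then choose $\kappa>0$ so small that $\pi_j\le1/2$ and $\pi_jJ_j/M_j\le1/2$ for all $j$.

*The noise.* A replication $\psi=(\psi^1,\psi^2,\ldots)$ has independent components. With probability $\pi_j$, the component $\psi^j$ *selects* a uniformly chosen level-$j$ cell. Otherwise it is empty.

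For $x$ in a level-$j$ cell $A$ and a level-$(j+1)$ cell $B$, let $\rho(x,B)$ be the least number of steps within $A$ from $x$ to a point adjacent to $B$. By Lemma 4.1, $\rho(x,B)\le C_04^j$. Set
$$F_i(x)=J_j\mathbf 1\{\psi_i^j=A\}+\frac{\theta^{\rho(x,\psi_i^{j+1})}}{2M_{j+1}},$$
where the last term is zero if $\psi_i^{j+1}$ is empty. The first term makes a selected cell look good. The second guides the search toward a selected cell of the next level.

We have $\mathrm EF_1(x)\le1$. Also
$$\pi_jJ_j^p/M_j=\kappa\Gamma^pj\,2^{j(2\alpha(p-1)-d)},$$
which is bounded in $j$. So (9) holds.

*A favorable event.* Let $\mathcal A_j$ be the event that both of the following hold:

- No level-$j$ cell is selected twice in the first $r(k_{j+4})$ replications.
- If $j\ge2$, some level-$j$ cell is selected in the first $r(k_{j-1})$ replications. If $j=1$, replication 1 selects the cell of $z$.

These events are independent, and each has positive probability. For $j\ge2$,
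$$\Pr\{\mathcal A_j^c\}\le\frac{(\pi_jr(k_{j+4}))^2}{M_j}+e^{-\pi_jr(k_{j-1})}\le Cj^22^{-jd}+e^{-\kappa c16^{-\alpha}j}.$$
This is summable, so $\bigcap_j\mathcal A_j$ has positive probability. We work on this event.

*The escape.* Call a point *active* on iteration $k$ if its cell is selected in the first $r_k$ replications. For $x$ of level $l$, let
$$h_k(x)=\sum_{i\le r_k}\theta^{\rho(x,\psi_i^{l+1})},$$
omitting empty components. This is nondecreasing in $k$. If $k\le k_{l+4}$, then
$$W_k(x)=J_l\mathbf 1\{x\text{ is active}\}+\frac{h_k(x)}{2M_{l+1}},\qquad0\le h_k(x)\le M_{l+1}.\tag{10}$$
Among points covered by (10), active points have larger $W_k$ than inactive ones. Among active points, a higher level gives a larger $W_k$.

We prove by induction on $j$ that $\hat x_{k_j}$ is active and has level at least $j$. For $j=1$, this follows from (R) and (10), since $z\in\mathcal S_1$ and $W_1(z)\ge J_1>3r_1$.

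Assume the claim for $j$. Let $k_j<k\le k_{j+1}$, and suppose that $\hat x_{k-1}$ is active with level at least $j$. All points of $V\cap\mathcal S_k$ have level at least $j-3$, so (10) covers them. Moreover, $W_k(\hat x_{k-1})\ge J_j>3r_k$. By (R), $\hat x_k$ is active and its level is no lower than that of $\hat x_{k-1}$. It remains to rule out that the level equals $j$ throughout $k_j\le k\le k_{j+1}$.

Suppose that it does. Fix $k_j<k\le k_{j+1}$ and write $x=\hat x_{k-1}$. Then $x$ is not adjacent to any active point of level $j+1$. So every exponent in $h_k(x)$ is at least 1, and each is reduced by 1 at some adjacent point in the cell of $x$. The sum of $h_k$ over these adjacent points is therefore at least $h_k(x)/\theta=2D_0h_k(x)$. There are at most $D_0$ of them, so one has $h_k\ge2h_k(x)$. By (R) and (10),
$$h_k(\hat x_k)\ge2h_k(x)\ge2h_{k-1}(\hat x_{k-1}).$$
On $\mathcal A_{j+1}$ we have $h_{k_j}(\hat x_{k_j})\ge\theta^{C_04^j}$. It follows that
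$$h_{k_{j+1}}(\hat x_{k_{j+1}})\ge2^{T4^j}\theta^{C_04^j}>2^{d4^j}\ge M_{j+1},$$
which contradicts (10). This completes the induction, and Lemma 4.1(iii) shows that the search escapes. □

### 4.3 Escape along a Random Path

Let $Y_0=0$. Given the past, let $Y_n=Y_{n-1}+e_l$ with probability $(Y_{n-1,l}+1)/(n-1+d)$, for $l=1,\ldots,d$. This is Pólya's urn. The vector $Y_n$ is uniform on the
$$\sigma_n=\binom{n+d-1}{d-1}\ge\frac{n^{d-1}}{(d-1)!}$$
nonnegative integer vectors with coordinate sum $n$. Indeed, by induction, each such vector $y$ has probability $\sum_ly_l/((n-1+d)\sigma_{n-1})$, which does not depend on $y$.

In this subsection, $x_0=0$ and $V=\{6y:y\in\mathbb Z^d,\ y\ge0,\ y\ne0\}$. The *level* of $6y$ is the coordinate sum of $y$. Put $J_n=4(c+1)n^\alpha$, so that $J_n$ is strictly increasing and $J_n>3r_n$.

The points of $V$ within distance 6 of $6Y_{k-1}$ number at most $2d+1$, and their levels are $k-2$, $k-1$ or $k$. Suppose that, for every $k$ and every such point $x$,
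$$W_k(x)=J_n\mathbf 1\{x=6Y_n\},\qquad\text{where }n\text{ is the level of }x.\tag{11}$$
Then (R) gives $\hat x_k=6Y_k$ for all $k$, and the search escapes.

**LEMMA 4.3.** *If $\alpha\le(d-1)/p$ and $\alpha<d-2$, there is a CRN problem satisfying (9) on which full search escapes with positive probability.*

PROOF. With probability $\kappa\le1/2$, a replication carries an independent copy of the urn path. Otherwise it is empty. At a level-$n$ point $x$, let $F_i(x)=J_n$ if the path of replication $i$, multiplied by 6, passes through $x$. Let $F_i(x)=0$ otherwise. The first and $p$th moments are $\kappa J_n/\sigma_n$ and $\kappa J_n^p/\sigma_n$. Since $\alpha p\le d-1$, (9) holds for small $\kappa>0$.

Condition on replication 1 carrying a path $Y$. Say that replication $i\ge2$ *interferes* if, for some $k$ with $r_k\ge i$, its scaled path contains a point of $V$ within distance 6 of $6Y_{k-1}$. Given $Y$, these events are independent and each has probability at most $1/2$. The sum of their probabilities is at most $C\sum_kr_kk^{1-d}$, which is finite because $\alpha<d-2$. With positive probability no replication interferes, and then (11) holds. □

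**LEMMA 4.4.** *If $\alpha=(d-1)/(p-1)$, there is a problem satisfying (9), with dependent streams, on which full search escapes with positive probability.*

PROOF. At a level-$n$ point $x$, let the $F_i(x)$ be i.i.d., equal to $J_n$ with probability $\pi_n=\kappa/(\sigma_nr_{n+2})$ and zero otherwise. Then $\pi_nJ_n^p\le Cn^{\alpha(p-1)-(d-1)}=C$. Also $\pi_nJ_n\le1$ for a small fixed $\kappa\in(0,1/2]$. So (9) holds. Let $P_x$ be the law of this stream.

Let $\Omega_0$ be the event that the first $r_{n+2}$ terms are zero. Let $\Omega_1$ be the event that exactly one of them is nonzero and that its index is at most $r_n$. With $\beta=(\kappa/2)\inf_nr_n/r_{n+2}>0$, we have
$$P_x(\Omega_0)\ge\tfrac12\ge\beta,\qquad P_x(\Omega_1)\ge r_n\pi_n/2\ge\beta/\sigma_n.$$
These events are disjoint. Hence there is a probability law $Q_x$ such that
$$P_x=\beta\big[\sigma_n^{-1}P_x(\cdot\mid\Omega_1)+(1-\sigma_n^{-1})P_x(\cdot\mid\Omega_0)\big]+(1-\beta)Q_x.$$

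Couple the streams as follows. With probability $1-\beta$, draw each from its law $Q_x$. With probability $\beta$, draw one urn path $Y$, and then draw the stream at $x$ from $P_x(\cdot\mid\Omega_1)$ if $x=6Y_n$ and from $P_x(\cdot\mid\Omega_0)$ otherwise. Each stream has law $P_x$. In the second case (11) holds, because it involves a level-$n$ point only for $n\le k\le n+2$. □

**THEOREM 4.5.** *Let $d\ge2$ and $p>1$. Consider all problems satisfying Assumptions 1–3 with this $p$, and all algorithms satisfying Conditions 1–3 with a given floor.*

*(a) Under CRN, the floor $\lceil ck^\alpha\rceil$, with $c,\alpha>0$, guarantees $\Pr\{\hat x_k\notin\mathcal M\text{ i.o.}\}=0$ if and only if (4) holds.*

*(b) Under arbitrary dependence between solutions, a floor $r_k$ gives this guarantee if and only if (8) holds.*

PROOF. Sufficiency is Theorem 3.7.

Suppose that (4) fails. If $\alpha<d/(2(p-1))$, apply Lemma 4.2. Otherwise $d/(2(p-1))\le\alpha\le(d-1)/p$, which implies $(p-2)(d-2)\ge2$. Then $p>2$ and $d\ge3$, so $\alpha<(d-1)/2\le d-2$ and Lemma 4.3 applies.

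If (8) fails, then $r_k\le\lceil ck^{(d-1)/(p-1)}\rceil$ for some $c$ and all $k$. Full search with the larger schedule has floor $r_k$, and Lemma 4.4 applies. □

*Remark.* Without some uniformity in the noise, no deterministic schedule suffices, even under independent sampling. Let $\Theta=\mathbb Z$, $x_0=0$ and $g(x)=|x|$, and let $r_k\to\infty$ be nondecreasing. Observe the points $x\le0$ exactly. At $n\ge1$, let an observation equal $-n$, except that with probability $2^{-n-1}/r_{n+2}$ it takes the value that makes the mean $n$. With probability at least $1/2$, no exceptional value occurs among the first $r_{n+2}$ observations at any $n$. Full search then has $\hat x_k=6k$ for all $k$.

## 5. A REVISED ALGORITHM

The escapes in Section 4 succeed because the search never reconsiders the solutions through which it passed. We now re-examine one former incumbent per iteration.

Let $\nu(k)$ be the exponent of 2 in the factorization of $k$. It takes every nonnegative integer value infinitely often. Let $\tau$ be the iteration of the latest restart and $m$ the number of restarts, both initially zero. Fix $\Delta\ge1$.

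**Revised Generic Algorithm**

*Steps 0 and 1.* These are unchanged.

*Step 2.* Let $w_k=\hat x_{\min\{\tau+\nu(k),\,k-1\}}$. Proceed as before, with $w_k\in\mathcal E_k$ and with every member of $\mathcal E_k$ within distance $\Delta$ of $\{\hat x_\tau,\ldots,\hat x_{k-1}\}$.

*Step 3.* If $\|w_k-x_0\|>m$ and $\bar G_k(w_k)>\bar G_k(x_0)$, *restart*: put $\hat x_k=x_0$ and $\tau=k$, and increase $m$ by one. Otherwise let $\hat x_k$ minimize $\bar G_k$ over $\mathcal E_k$. Keep all observations and return to Step 1.

**THEOREM 5.1.** *Let Assumptions 1 and 2 hold, and let the revised algorithm satisfy Conditions 1 and 2. Then, w.p.1, it restarts finitely often, $\mathcal E(\infty)$ is finite, and $\hat x_k\in\mathcal M$ for all large $k$.*

PROOF. Let $\mathcal L^+$ be the finite set of feasible points within distance $\Delta$ of $\mathcal L$. W.p.1 there is a $K$ such that, for all $k\ge K$,
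$$\bar G_k(y)>\bar G_k(x_0)\quad\text{for all }y\in\mathcal E_k\cap(\mathcal L^+\setminus\mathcal L).$$

Suppose that a restart occurs on some iteration after $K$. By induction, all later estimation sets lie in $\mathcal L^+$ and all later incumbents lie in $\mathcal L$. Each further restart requires $m<\max_{x\in\mathcal L}\|x-x_0\|$. So there are finitely many restarts, and $\mathcal I(\infty)$ is finite.

Suppose instead that no restart occurs after $K$. Then $\tau$ and $m$ reach final values. If $\mathcal I(\infty)$ were infinite, some $z=\hat x_{\tau+n}$ would satisfy $z\notin\mathcal L$ and $\|z-x_0\|>m$. We have $w_k=z$ for infinitely many $k$, and along these iterations $\bar G_k(z)-\bar G_k(x_0)\to g(z)-g(x_0)>0$. This would force another restart. So $\mathcal I(\infty)$ is finite in this case too.

Step 2 now shows that $\mathcal E(\infty)$ is finite. The proof of Lemma 3.1 uses the minimization in Step 3 only for large $k$, so it applies after the last restart. □

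Theorem 5.1 makes the same assumptions on the problem as Theorem 3.4 of Hong and Nelson [2007], and it derives their finiteness hypothesis from the design. The sample sizes may diverge arbitrarily slowly, and the observations may have any dependence consistent with Assumption 2. The cost is one additional estimated solution per iteration and finitely many returns to $x_0$.
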